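# Frustration from Degenerate Minimal Cuts in Random Tensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite correction to the entanglement entropy of a Gaussian random tensor network on a fixed graph, in the limit of large common bond dimension. Fitter, Loulidi and Nechita computed this correction when the partial order defined by the minimal cuts is series-parallel. We give two limits on any extension of their result to general graphs, both valid for every Rényi index $\alpha>2$. First, the correction is NP-hard to approximate within a constant factor depending on $\alpha$, even if every tensor has four legs. Second, the limiting multipartite informations of three or more parties can be prescribed freely, to any given accuracy. Strong subadditivity and monogamy of mutual information fail by arbitrarily large amounts. Both results come from an antiferromagnetic coupling built out of degenerate minimal cuts. The second does not extend to $\alpha=2$ or to the von Neumann entropy: in these two cases we prove that monogamy holds up to $o(1)$ on every graph.

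## 1. Introduction

The Ryu–Takayanagi formula [RT06] expresses the entanglement entropy of a boundary region in AdS/CFT as the area of a minimal surface. Random tensor networks [HNQ+16] are a discrete model in which this formula is a theorem. At large bond dimension $D$, the entropy of a region is $F\log D+O(1)$, where $F$ is the size of a minimal cut. The leading term has two important properties. It can be computed efficiently by a maximum flow, and it obeys the holographic entropy inequalities [BNO+15], including *monogamy of mutual information* [HHM13].

When there are several minimal cuts, the bounded term has a nonzero limit, the *finite correction*. The limiting moments were studied by Hastings [Has17], flows were used for such calculations in [KNR22], and two disjoint minimal cuts were treated in [CLP+22]. Fitter, Loulidi and Nechita [FLN24] removed all assumptions on the cuts. They attached a partial order to the network and computed the limiting spectrum by classical and free convolutions when this order is series-parallel. Hu and Nechita [HN25] proved that the order is canonical and that the moments count order-preserving maps into non-crossing partitions. Xu, Fu, Qiao and Tao [XFQT26] showed that the largest eigenvalue converges to the edge of the limiting spectrum.

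In this work we ask whether the correction inherits the two properties of the leading term. One might expect so, because its replica description is a spin system with only ferromagnetic couplings. We show that both properties fail for every Rényi index $\alpha>2$. The entropy of the degenerate ground states can produce an effective *antiferromagnetic* coupling, and hence frustration.

The closest earlier results on complexity concern $\alpha=2$, where the correction is the logarithm of the number of minimal cuts. Counting these exactly is #P-complete [PB83], and counting them approximately is equivalent to approximately counting independent sets in bipartite graphs [DGGJ04]. Neither result gives NP-hardness of approximation, and we know of no earlier such result at any index.

On the side of inequalities, Linden, Mosonyi and Winter [LMW13] showed that Rényi entropies of *arbitrary* states obey no linear inequality beyond positivity. Their result does not address random tensor networks, where all holographic inequalities hold at leading order. The leading order says nothing when an inequality is saturated, and then the correction decides its sign. Corrections due to bulk matter were studied in [AHR21], under assumptions on the bulk state.

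The paper is organised as follows. Section 2 states the results, and Section 3 recalls the model and builds networks with prescribed orders. Section 4 turns vertices into Ising spins, and Section 5 constructs the antiferromagnetic coupling. Sections 6 and 7 derive the two consequences. Section 8 treats the von Neumann and second Rényi entropies. Appendix A states the standard tools we use.

## 2. Main results

The half-edges of a network are shared among parties $0,1,\dots,N$, and a *region* $X$ is a set of parties. All tensors are independent complex Gaussians and all legs have dimension $D$. The graph is fixed as $D\to\infty$. For $\alpha\ge1$, the Rényi entropy satisfies
$$S_\alpha(X)=F(X)\log D-s_\alpha(P_X)+o(1)\quad\text{in probability},\tag{1}$$
where $P_X$ is the min-cut order of $X$ and $s_\alpha(P_X)$ is the finite correction (see Section 3). The case $\alpha=1$ is the von Neumann entropy. Informally:

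> For $\alpha>2$, the finite correction can encode the ground state energy of any Ising antiferromagnet. It is therefore hard to approximate, and it violates holographic inequalities. For $\alpha=1$ and $\alpha=2$ it respects monogamy of mutual information.

**Hardness.** For a fixed integer $n\ge2$ and a series-parallel order, the convolution formula of [FLN24] gives $s_n$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, nothing similar exists for general graphs and $n\geq3$, even approximately.

**Theorem A.** *For every real $\alpha>2$ there is $\varepsilon_\alpha>0$ for which the following problem is NP-hard. Given a network with two parties in which every tensor has four legs, approximate its finite correction $s_\alpha$ within a factor $1+\varepsilon_\alpha$.*

**Multipartite information.** For $T\subseteq[N]=\{1,\dots,N\}$, put
$$I^{(\alpha)}(T)=\sum_{X\subseteq T}(-1)^{|X|+1}S_\alpha(X).$$
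Monogamy is the inequality $I(123)\le0$. A linear inequality is *superbalanced* if it involves only the $I(T)$ with $|T|\ge3$.

**Theorem B.** *Let $\alpha>2$, $N\ge3$ and $\varepsilon>0$, and choose a real number $r_T$ for each $T\subseteq[N]$ with $|T|\ge3$. There is a network of four-legged tensors for which each of these $I^{(\alpha)}(T)$ converges in probability to a limit within $\varepsilon$ of $r_T$. There are also networks for which $S_\alpha(13)+S_\alpha(23)-S_\alpha(3)-S_\alpha(123)$ converges to an arbitrarily negative limit.*

Thus every nontrivial superbalanced inequality fails, by an amount that can be made arbitrarily large by the choice of graph. For $N\le5$ this covers every facet of the holographic entropy cone other than subadditivity [HHR20, Table 1]. We make no claim about facets that are not superbalanced (compare [JC26]). In particular, for $\alpha>2$ the corrected entropies need not be the minimal cuts of any weighted graph, or an average of such cuts.

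**The von Neumann entropy.** Theorem B is false at $\alpha=2$ and at $\alpha=1$. The proof does not require evaluating the corrections.

**Theorem C.** *Let $\alpha\in\{1,2\}$. For every network with parties $0,1,2,3$, the quantity $I^{(\alpha)}(123)$ converges in probability to a limit in $[-\infty,0]$.*

For $N\le4$, the holographic entropy cone is defined by subadditivity and monogamy [BNO+15]. Hence, for such $N$, the vector of von Neumann entropies of any network is within $o(1)$ of that cone, in probability.

Example 3.4 gives a network of eight tensors that violates monogamy at $\alpha=3$.

## 3. Random tensor networks

We first recall the model and its limiting spectrum. We then construct networks with given min-cut orders.

### 3.1. The model and the min-cut order

A *network* is a finite connected graph without loops and with at least one half-edge, each half-edge being assigned to a party. Every vertex carries a tensor with independent standard complex Gaussian entries and one leg $\mathbb C^D$ per incident edge or half-edge. Contracting along the edges gives a pure state. We write $\rho_X$ for its normalised reduced state on a region $X$, and $S_\alpha(X)=\frac1{1-\alpha}\log\operatorname{Tr}\rho_X^\alpha$.

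Regard each party as an additional vertex, a *terminal*, attached to its half-edges. A *cut for $X$* is a vertex set $W$ whose set of terminals is $X$. Its size $c(W)$ is the number of edges with exactly one end in $W$. Let $F(X)$ be the least size, and let $\mathcal L_X$ be the family of cuts attaining it. This family is closed under unions and intersections.

A vertex is *free* if it lies in some but not all members of $\mathcal L_X$. For free vertices, write $u\le v$ if every member containing $u$ contains $v$. Identifying equivalent vertices gives the *min-cut order* $P_X$. The minimal cuts correspond bijectively to its up-sets [PQ80].

The following result combines [FLN24, Sections 5 and 8] with [HN25].

**Theorem 3.1.** *For every finite poset $P$ there is a compactly supported probability measure $\mu_P$ on $[0,\infty)$ whose $n$-th moment is the number of order-preserving maps from $P$ to the lattice $\mathrm{NC}(n)$ of non-crossing partitions.*

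*Given a network and a region $X$, the unnormalised reduced state has rank at most $D^{F(X)}$. Rescale it to have expected trace $D^{F(X)}$. Then the empirical moments of its $D^{F(X)}$ largest eigenvalues converge to the moments of $\mu_{P_X}$, in expectation and in probability.*

Since the limit has compact support, the convergence extends to continuous functions of polynomial growth. This gives (1), with
$$m_\alpha(P)=\int t^\alpha\,d\mu_P,\qquad s_\alpha(P)=\frac{\log m_\alpha(P)}{\alpha-1},\qquad s_1(P)=\int t\log t\,d\mu_P .$$
The number $e^{s_\alpha(P)}$ is the power mean of order $\alpha-1$ of $t$ under the probability measure $t\,d\mu_P$. So $s_\alpha(P)$ is continuous and nondecreasing in $\alpha$. Also, $e^{s_2(P)}$ is the number of up-sets of $P$.

Write $P\sqcup Q$ for the disjoint union, and $P\oplus Q$ for the poset in which all of $P$ lies below all of $Q$. The moment formula and the self-duality of $\mathrm{NC}(n)$ give
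$$s_\alpha(P\sqcup Q)=s_\alpha(P)+s_\alpha(Q),\qquad s_\alpha(P^{\mathrm{op}})=s_\alpha(P).\tag{2}$$
Let $C_j$ be the chain with $j$ elements and $A_k$ the antichain with $k$ elements. Let $\mathrm{MP}$ be the Marchenko–Pastur law, and let $\nu_k=\mathrm{MP}^{\times k}$ be its $k$-fold classical multiplicative convolution. The series-parallel formula [FLN24, Section 6] gives
$$\mu_{C_i\oplus A_k\oplus C_j}=\nu_k\boxtimes \mathrm{MP}^{\boxtimes(i+j)},\qquad \mu_{A_k\oplus C_2\oplus A_k}=\nu_k\boxtimes\mathrm{MP}^{\boxtimes2}\boxtimes\nu_k.\tag{3}$$

### 3.2. Networks with prescribed orders

An orientation of the edges and half-edges is *balanced* if every non-terminal vertex has equal in-degree and out-degree. Let $q_i$ be the in-degree minus the out-degree of terminal $i$. Call a cut *closed* if no edge is directed out of it.

**Lemma 3.2.** *Suppose that a balanced network has a closed cut for $X$. Then $F(X)=\sum_{i\in X}q_i$, and $\mathcal L_X$ is the family of closed cuts for $X$.*

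*Proof.* For any cut $W$ for $X$, balance gives $\mathrm{in}(W)-\mathrm{out}(W)=\sum_{i\in X}q_i$. Hence $c(W)=\sum_{i\in X}q_i+2\,\mathrm{out}(W)$. ∎

The next construction is a multi-party version of the one in [HN25, Section 2.4].

**Proposition 3.3.** *Let $P$ be a finite poset. Let each party $i\in[N]$ be either a source, equipped with an up-set $U_i\subseteq P$, or a sink, equipped with a down-set $L_i\subseteq P$. Assume that the $L_i$ cover $P$. One can construct in polynomial time a network of four-legged tensors, and integers $q_i$, with the following property. If $X\subseteq[N]$ and the sets*
$$U=\bigcup_{\text{sources }i\in X}U_i,\qquad L=\bigcup_{\text{sinks }j\notin X}L_j$$
*are disjoint, then $F(X)=\sum_{i\in X}q_i$ and $P_X\cong P\setminus(U\cup L)$.*

*Proof.* Start with the vertex set $P\sqcup\{o\}$. Add three edge-disjoint copies of each of the following directed paths, which we call wires:

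- $0\to o\to0$;
- $0\to o\to x\to j$, for each sink $j$ and each $x\in L_j$;
- $0\to x\to y\to j$, for each pair $x<y$, where $j$ is some sink with $y\in L_j$;
- $i\to x\to j$, for each source $i$ and each $x\in U_i$, where $j$ is some sink with $x\in L_j$.

The result is balanced, and it is connected through $o$. A cut for $X$ is closed exactly when it omits $o$ and meets $P$ in an up-set that contains $U$ and avoids $L$. These up-sets are the unions of $U$ with an up-set of $P\setminus(U\cup L)$. Lemma 3.2 gives the claim for this network.

Now replace each non-terminal vertex crossed by $d$ wires by a directed cycle of length $d$, with one wire through each vertex of the cycle. Every tensor then has four legs, and the network is still balanced. A closed cut cannot split a directed cycle, so $F(X)$ and $P_X$ are unchanged. ∎

**Example 3.4.** Take vertices $a,b,v_1,\dots,v_6$ and edges $a\to v_i\to b$. At $a$, attach seven incoming half-edges of party $0$ and one outgoing half-edge of party $1$. At $b$, attach one incoming half-edge of party $2$ and seven outgoing half-edges of party $3$. The regions $1$, $2$, $12$ have unique minimal cuts, of sizes $1,1,2$. Lemma 3.2 gives the remaining data.

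| $X$ | $F(X)$ | $P_X$ | $m_2$ | $m_3$ |
|---|---|---|---|---|
| $23$ | 6 | $A_6$ | 64 | $5^6=15625$ |
| $3$ | 7 | $A_6\oplus C_1$ | 65 | $5^6+3\cdot2^6+1=15818$ |
| $123$ | 7 | $C_1\oplus A_6$ | 65 | $15818$ |
| $13$ | 8 | $C_1\oplus A_6\oplus C_1$ | 66 | $5^6+6\cdot2^6+5=16014$ |

The $\log D$ terms cancel in $I^{(\alpha)}(123)$. Since $15625\cdot16014-15818^2=9626$, we find
$$I^{(2)}(123)\to\log\frac{64\cdot66}{65^2}<0,\qquad I^{(3)}(123)\to\frac12\log\frac{15625\cdot16014}{15818^2}>0 .$$

## 4. Vertices as Ising spins

In this section we show that, up to a bounded error, an element of the order lies on whichever side of the cut gives the larger correction. Write ${\uparrow}x=\{y:y\ge x\}$ and ${\downarrow}x=\{y:y\le x\}$.

**Proposition 4.1.** *For every $\alpha>1$ there is a constant $\kappa_\alpha$ such that, for every finite poset $P$ and every $x\in P$,*
$$0\le s_\alpha(P)-\max\{s_\alpha(P\setminus{\uparrow}x),\ s_\alpha(P\setminus{\downarrow}x)\}\le\kappa_\alpha .$$

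*Proof.* We use a product of overlapping Ginibre matrices, as is done for a different purpose in [XFQT26]. Take one tensor factor $\mathbb C^D$, called a wire, for each pair $u\le v$ in $P$, including $u=v$. Let the $g_u$ be independent Ginibre matrices, where $g_u$ acts on the wires whose pair contains $u$ and $\mathbb E\,g_ug_u^*=1$. Matrices of incomparable elements commute. For $Q\subseteq P$, let $M_Q$ be the product of the $g_u$, $u\in Q$, with larger elements to the left.

Let $\tau$ be the expected normalised trace, and $\|\cdot\|_p$ the corresponding $L^p$ norm. The matrix $M_Q$ is a balanced tensor network from inputs to outputs. By Lemma 3.2, the min-cut order of its outputs is $Q$. Applying Theorem 3.1 to each connected component gives
$$\tau\big((M_QM_Q^*)^p\big)\to m_p(Q)\qquad(p>0).\tag{4}$$

Let $U$ and $L$ be the sets of elements strictly above and strictly below $x$. Then
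$$M_P=M_{P\setminus{\downarrow}x}\;g_x\,M_L=M_U\,g_x\;M_{P\setminus{\uparrow}x}.$$
Let $\mathbb E_x$ be the average over $g_x$. Let $\mathcal E$ be the normalised partial trace over the wires of $x$, tensored with the identity. We have
$$\mathbb E_xM_PM_P^*=M_{P\setminus{\downarrow}x}\,\mathcal E(M_LM_L^*)\,M_{P\setminus{\downarrow}x}^*,\qquad \mathbb E_xM_P^*M_P=M_{P\setminus{\uparrow}x}^*\,\mathcal E(M_U^*M_U)\,M_{P\setminus{\uparrow}x}.$$

Up to scale and the identity factor, $\mathcal E(M_LM_L^*)$ is the reduced state of the network $M_L$ on the outputs of the wires not containing $x$. Each $u\in L$ sends the wire $(u,x)$ to an output outside this region. So no closed cut for the region contains $u$, the min-cut order is empty, and the limiting law is $\delta_1$. It follows that $\|\mathcal E(M_LM_L^*)-1\|_p\to0$ for every finite $p$. Exchanging inputs and outputs gives the same for $\mathcal E(M_U^*M_U)$. By Hölder's inequality and (4),
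$$\tau\big((\mathbb E_xM_PM_P^*)^\alpha\big)\to m_\alpha(P\setminus{\downarrow}x),\qquad \tau\big((\mathbb E_xM_P^*M_P)^\alpha\big)\to m_\alpha(P\setminus{\uparrow}x).$$

Given the other matrices, $M_P$ is linear in the Gaussian entries of $g_x$. Apply the Khintchine inequality (A.1), average over the other matrices, and let $D\to\infty$. If $m$ is the larger of the two limits above, we get $m\le m_\alpha(P)\le2K_\alpha m$. Take $\kappa_\alpha=\log(2K_\alpha)/(\alpha-1)$. ∎

For an antichain $V\subseteq P$ and spins $\sigma\in\{0,1\}^V$, define $P^\sigma$ by deleting ${\uparrow}v$ when $\sigma_v=1$ and ${\downarrow}v$ when $\sigma_v=0$.

**Corollary 4.2.**

1. *If $\alpha\ge1$ and $Q$ is an up-set or a down-set of $P$, then $s_\alpha(Q)\le s_\alpha(P)$.*
2. *If $\alpha>1$, then $0\le s_\alpha(P)-\max_\sigma s_\alpha(P^\sigma)\le\kappa_\alpha|V|$.*

*Proof.* For the first claim, delete minimal or maximal elements one at a time, and use continuity at $\alpha=1$. For the second, apply Proposition 4.1 to the elements of $V$ in turn. No step deletes another element of $V$, because $V$ is an antichain. ∎

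## 5. An antiferromagnetic series-parallel network

Fix $\alpha>2$. In Subsection 5.1 we find the convexity seen in Example 3.4 at this index. In Subsection 5.2 we turn it into a coupling between spins.

### 5.1. Failure of concavity

Put
$$f_k(j)=s_\alpha(A_k\oplus C_j),\qquad\lambda=s_\alpha(C_1),\qquad\lambda'=s_{\alpha/2}(C_1).$$
Then $f_k(0)=k\lambda$, and $\lambda'<\lambda$ because $\mathrm{MP}$ is not a point mass. A chain of length about $e^{k\lambda}$ is enough to raise $f_k$ by a constant. We show that the first element of the chain contributes much less than $e^{-k\lambda}$.

**Lemma 5.1.** *Let $\delta=(1-2/\alpha)(\lambda-\lambda')>0$. There is a constant $c_\alpha$ such that $f_k(1)-f_k(0)\le c_\alpha e^{-k(\lambda+\delta)}$ for all $k\geq1$.*

*Proof.* Let $y$ be deterministic positive $D\times D$ matrices, bounded uniformly in $D$, with limiting spectral law $\nu_k$. Let $g,g'$ be independent normalised Ginibre matrices, and put
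$$\Delta=y^{1/2}(g^*g-g'^*g')y^{1/2}.$$
The matrices $\Delta$ and $-\Delta$ have the same law, and $\mathbb E_{g'}(y+\Delta)=y^{1/2}g^*g\,y^{1/2}$. Jensen's inequality and (A.2) give
$$\|y^{1/2}g^*g\,y^{1/2}\|_\alpha^2\le\|y+\Delta\|_\alpha^2\le\|y\|_\alpha^2+(\alpha-1)\|\Delta\|_\alpha^2.$$
The matrices $h_\pm=(g\pm g')/\sqrt2$ are again independent Ginibre matrices, and $\Delta=Z+Z^*$ with $Z=y^{1/2}h_+^*h_-y^{1/2}$. By asymptotic freeness [NS06], $y^{1/2}g^*g\,y^{1/2}$ has limiting law $\nu_k\boxtimes\mathrm{MP}$, and $ZZ^*$ has limiting law $\nu_k\boxtimes\mathrm{MP}^{\boxtimes2}\boxtimes\nu_k$. Letting $D\to\infty$ and using (3),
$$m_\alpha(A_k\oplus C_1)^{2/\alpha}\le m_\alpha(A_k)^{2/\alpha}+4(\alpha-1)\,m_{\alpha/2}(A_k\oplus C_2\oplus A_k)^{2/\alpha}.\tag{5}$$

Since $\alpha/2>1$, we may apply Proposition 4.1 at index $\alpha/2$ to the two elements of $C_2$. This gives
$$s_{\alpha/2}(A_k\oplus C_2\oplus A_k)\le k\lambda'+2\kappa_{\alpha/2}.$$
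The ratio of the second term to the first on the right of (5) is therefore at most a constant, depending only on $\alpha$, times
$$\exp\Big(\frac{2k}\alpha\Big[\big(\tfrac\alpha2-1\big)\lambda'-(\alpha-1)\lambda\Big]\Big)=e^{-k(\lambda+\delta)}.$$
Take logarithms in (5) and use $\log(1+t)\le t$. ∎

**Proposition 5.2.** *There are $k\ge1$ and $j\ge0$ such that*
$$\eta:=f_k(j)-2f_k(j+1)+f_k(j+2)>0 .$$

*Proof.* Otherwise every $f_k$ is concave. Put $J=\lceil e^{k\lambda+1}\rceil$. Concavity and Lemma 5.1 give
$$f_k(J)\le k\lambda+c_\alpha Je^{-k(\lambda+\delta)}=k\lambda+o(1)\qquad(k\to\infty).$$
But Corollary 4.2 gives $f_k(J)\ge s_\alpha(C_J)\ge s_2(C_J)=\log(J+1)\ge k\lambda+1$. ∎

### 5.2. The coupling

Fix such $k$ and $j$, and write $f=f_k$. Let
$$R=\{a\}\oplus A_k\oplus C_j\oplus\{b\}.$$
By (3), the correction of $R$ is $f(j+2)$. It becomes $f(j+1)$ if one of $a,b$ is deleted, and $f(j)$ if both are.

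Let $H=(V,E)$ be a loopless multigraph, and let $K\ge1$ and $\ell\ge0$ be integers. Define a poset $P(H,K,\ell)$ as follows.

1. Start with $V$ as an antichain.
2. For each edge and each of its two orientations $(u,v)$, add $K$ copies of $R$, with the relations $a<u$ and $v<b$ in every copy.
3. Below each $v\in V$, add $K\ell$ new minimal elements.
4. Take the transitive closure.

Every added element below a vertex of $V$ is minimal, and every added element above one is maximal. So the result is a partial order in which $V$ is still an antichain. Let $\mathrm{cut}_H(\sigma)$ be the number of edges of $H$ whose ends have different spins.

**Proposition 5.3.** *For $P=P(H,K,\ell)$ and all $\sigma\in\{0,1\}^V$,*
$$s_\alpha(P^\sigma)=K\Big(2f(j+1)|E|+\eta\,\mathrm{cut}_H(\sigma)+\ell\lambda\sum_v\sigma_v\Big).$$

*Proof.* In $P^\sigma$, all of $V$ is deleted. The elements below $v\in V$ survive exactly when $\sigma_v=1$, those above $v$ survive exactly when $\sigma_v=0$, and all other elements survive. The transitive closure only adds relations of the form $x<v<y$ with $v\in V$, and such $x$ and $y$ never both survive.

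Hence $P^\sigma$ is the disjoint union of $K\ell\sum_v\sigma_v$ points and of what remains of the copies of $R$. A copy attached to $(u,v)$ contributes $f(j+1+\sigma_u-\sigma_v)$. Two copies with opposite orientations contribute $2f(j+1)$ if $\sigma_u=\sigma_v$. Otherwise they contribute $f(j)+f(j+2)=2f(j+1)+\eta$. Sum these contributions using (2). ∎

## 6. Hardness of the finite correction

We now reduce from MAX-CUT. Repeating each coupling $K$ times to suppress the entropy of the spins is the usual device for the Ising antiferromagnet [JS93].

*Proof of Theorem A.* Let $\beta_0<\beta_1$ be the constants in (A.4). Fix an integer $K\ge4\kappa_\alpha/(\eta(\beta_1-\beta_0))$. Let $H$ be a multigraph without isolated vertices, so that $|V|\le2|E|$, and put $P=P(H,K,0)$.

Apply Proposition 3.3 with $N=1$ and $L_1=P$. It gives, in polynomial time, a network of four-legged tensors with finite correction $s_\alpha(P)$. By Corollary 4.2 and Proposition 5.3,
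$$0\le\frac{s_\alpha(P)}{K|E|}-2f(j+1)-\eta\,\frac{\operatorname{maxcut}(H)}{|E|}\le\frac{2\kappa_\alpha}K\le\frac{\eta(\beta_1-\beta_0)}2.$$
If $\operatorname{maxcut}(H)\ge\beta_1|E|$, then $s_\alpha(P)/(K|E|)$ is at least $\gamma_1=2f(j+1)+\eta\beta_1$. If $\operatorname{maxcut}(H)\le\beta_0|E|$, it is at most $\gamma_0=2f(j+1)+\eta(\beta_0+\beta_1)/2$.

The constants $0<\gamma_0<\gamma_1$ depend only on $\alpha$. Choose $\varepsilon_\alpha>0$ and a rational number $\gamma$ with $(1+\varepsilon_\alpha)\gamma_0<\gamma<\gamma_1/(1+\varepsilon_\alpha)$. Comparing an approximation of $s_\alpha(P)$ with $\gamma K|E|$ distinguishes the two cases. ∎

**Remark 6.1.** The poset above has $O(|E|)$ elements. So for each integer $n\ge3$ there is $\varepsilon>0$ such that the number of order-preserving maps $P\to\mathrm{NC}(n)$ is NP-hard to approximate within a factor $e^{\varepsilon|P|}$.

## 7. Networks with prescribed multipartite information

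In this section we prove Theorem B. We first make all the relevant coefficients of the correction negative, and then adjust each one separately with a chain.

Given a poset $P$ covered by down-sets $L_1,\dots,L_N$, define its *profile* and the coefficients of the profile by
$$\phi(X)=s_\alpha\Big(P\setminus\bigcup_{i\notin X}L_i\Big),\qquad\widehat\phi(T)=\sum_{X\subseteq T}(-1)^{|T|-|X|}\phi(X).$$
By (2), sums of profiles are profiles. Proposition 3.3, with all parties in $[N]$ taken as sinks, gives a network with
$$S_\alpha(X)=\sum_{i\in X}q_i\log D-\phi(X)+o(1)\qquad(X\subseteq[N]).\tag{6}$$
The leading term is additive in $X$, so $I^{(\alpha)}(T)\to(-1)^{|T|}\widehat\phi(T)$ whenever $|T|\ge2$.

**Lemma 7.1.** *Let $\alpha>2$ and $|T|\ge3$. Choose distinct $p,p'\in T$ and put $T'=T\setminus\{p,p'\}$. There is a profile $\phi_T$ that depends only on $X\cap T$, vanishes unless $X\supseteq T'$, and satisfies $\widehat\phi_T(T)<0$.*

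*Proof.* Let $H$ be a single edge $uv$, choose $\ell$ with $\ell\lambda\ge\eta$, and let $P=P(H,K,\ell)$. By Proposition 5.3, $s_\alpha(P^\sigma)=K\psi(\sigma_u,\sigma_v)$, where $\psi$ is nondecreasing in each spin and
$$\psi(1,1)-\psi(1,0)-\psi(0,1)+\psi(0,0)=-2\eta.$$
Set $L_p={\downarrow}u$ and $L_{p'}={\downarrow}v$. Set $L_i=P$ for $i\in T'$, and $L_i=\emptyset$ for $i\notin T$. The first two properties are clear.

Suppose that $X\supseteq T'$. Omitting $p$ from $X$ fixes $\sigma_u=0$, and omitting $p'$ fixes $\sigma_v=0$. Apply Corollary 4.2 to the spins that are not fixed. Since $\psi$ is nondecreasing, the maximum is attained by setting them to $1$. Thus
$$0\le\phi_T(X)-K\psi(\mathbf 1_{p\in X},\mathbf 1_{p'\in X})\le2\kappa_\alpha .$$
It follows that $\widehat\phi_T(T)\le-2K\eta+4\kappa_\alpha$, which is negative for large $K$. ∎

*Proof of Theorem B.* Since $\phi_T$ depends only on $X\cap T$, we have $\widehat\phi_T(T'')=0$ unless $T''\subseteq T$. Choose positive integers $n_T$ in order of decreasing $|T|$, each large enough compared with the earlier ones. The profile $\phi=\sum_Tn_T\phi_T$ then has $\widehat\phi(T)<0$ for all $|T|\ge3$.

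Next take the chain $C_J$, with $L_i=C_J$ for $i\in T$ and $L_i=\emptyset$ otherwise. Its profile is $s_\alpha(C_J)\mathbf 1_{T\subseteq X}$. Its only nonzero coefficient is $s_\alpha(C_J)$, at $T$. By (A.3), $s_\alpha(C_J)-\log J$ converges. So every sufficiently large real number is within $\varepsilon$ of some $s_\alpha(C_J)$.

Choose an integer $n$ such that all the numbers $(-1)^{|T|}r_T-n\widehat\phi(T)$ are sufficiently large in this sense. Add to $n\phi$ one chain for each $T$, approximating the corresponding number. By (6), this proves the first assertion.

For the second, use Lemma 7.1 with $T=\{1,2,3\}$ and $T'=\{3\}$. For the profile $n\phi_T$, equation (6) gives
$$S_\alpha(13)+S_\alpha(23)-S_\alpha(3)-S_\alpha(123)\to n\,\widehat\phi_T(T),$$
and this limit tends to $-\infty$ with $n$. ∎

## 8. Results for the von Neumann and second Rényi entropies

Throughout this section, $\alpha\in\{1,2\}$ and $s=s_\alpha$. In Subsection 8.1 we prove two inequalities within a single order. In Subsection 8.2 we show that, when monogamy is saturated at leading order, the seven orders involved are assembled from common pieces.

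### 8.1. Two inequalities for the correction

**Lemma 8.1.** *Let $P=Q\cup Q'$.*

1. *If $Q$ and $Q'$ are both up-sets or both down-sets, then $s(P)+s(Q\cap Q')\ge s(Q)+s(Q')$.*
2. *If $Q$ is an up-set and $Q'$ is a down-set, then $s(P)+s(Q\cap Q')\le s(Q)+s(Q')$.*

*Proof.* By (2), we may assume in the first case that both sets are up-sets.

Let $\alpha=1$. Use Proposition 3.3 with sinks $1$ and $3$, where $L_1=P\setminus Q$ and $L_3=P$. In the first case, let $2$ be a sink with $L_2=P\setminus Q'$. The regions $13,\,23,\,3,\,123$ then have the orders
$$Q',\quad Q,\quad Q\cap Q',\quad P.$$
In the second case, let $2$ be a source with $U_2=P\setminus Q'$, which is disjoint from $L_1$. The same regions then have the orders
$$P,\quad Q\cap Q',\quad Q,\quad Q'.$$
Insert (1) into strong subadditivity [LR73], $S_1(13)+S_1(23)\ge S_1(3)+S_1(123)$. The $\log D$ terms cancel, and the two claims remain.

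Let $\alpha=2$, and let $W$ be a uniformly random up-set of $P$. For an up-set $Q$, the event $W\subseteq Q$ is decreasing and has probability $e^{s(Q)-s(P)}$. For a down-set $Q'$, the event $W\supseteq P\setminus Q'$ is increasing and has probability $e^{s(Q')-s(P)}$. In both cases of the lemma, the intersection of the two events has probability $e^{s(Q\cap Q')-s(P)}$. Apply the FKG inequality (A.5). ∎

### 8.2. Monogamy

Write $W_X$ for the largest member of $\mathcal L_X$. The members of $\mathcal L_{X^c}$ are the complements of those of $\mathcal L_X$. Hence $P_{X^c}=P_X^{\mathrm{op}}$, every vertex lies in $W_X\cup W_{X^c}$, and the free vertices are those of $W_X\cap W_{X^c}$.

**Lemma 8.2.** *Let $X,X'$ be disjoint regions and let $Z=W_X\cap W_{X'}$.*

1. *We have $W_X\subseteq W_{(X')^c}$.*
2. *Every neighbour of a vertex of $Z$ lies in $W_X\cup W_{X'}$.*
3. *The set $Z$ is a down-set of both $P_X$ and $P_{X'}$, and the two orders induced on it are opposite.*

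*Proof.* For $W\in\mathcal L_X$ and $W'\in\mathcal L_{X'}$, counting edges gives
$$c(W)+c(W')=c(W\setminus W')+c(W'\setminus W)+2e,$$
where $e$ is the number of edges from $W\cap W'$ to the complement of $W\cup W'$. The two differences are cuts for $X$ and $X'$. So they are minimal, and $e=0$. The latter proves the second claim. The complement of $W'\setminus W_X$ is a minimal cut for $(X')^c$ containing $W_X$, which proves the first.

Since $W_X\setminus Z\in\mathcal L_X$, the set $Z$ is a down-set of $P_X$, and likewise of $P_{X'}$. For $W\in\mathcal L_X$, the cut $W_{X'}\setminus W\in\mathcal L_{X'}$ meets $Z$ in $Z\setminus W$. The same holds with $X$ and $X'$ exchanged. So the two families of cuts have complementary traces on $Z$, and the induced orders are opposite. ∎

*Proof of Theorem C.* Let $i,j,k,l$ denote the four parties in any order. Since the state is pure,
$$I^{(\alpha)}(123)=\sum_iS_\alpha(i)-\sum_{ij|kl}S_\alpha(ij),$$
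where the second sum is over the three pairings.

*Step 1: the leading order.* We recall the argument of [HHM13]. Choose one minimal cut for each pairing. The three cuts split the vertices into at most eight classes. The terminals lie in four different classes, any two of which are separated by exactly two of the cuts. Each edge is therefore counted by the three cuts at least as often as by the boundaries of these four classes. Hence $\sum_{ij|kl}F(ij)\ge\sum_iF(i)$.

If this inequality is strict, the limit is $-\infty$. So assume equality. Then each of the four classes is a minimal cut for its terminal. Choosing the three cuts to be $W_{ij},W_{ik},W_{il}$ and using Lemma 8.2(1), we get
$$W_i=W_{ij}\cap W_{ik}\cap W_{il}.\tag{7}$$
Related consequences of saturation for entanglement wedges are discussed in [CS26]. By (1), it remains to prove
$$\sum_{ij|kl}s(P_{ij})\le\sum_is(P_i).\tag{8}$$

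*Step 2: no vertex lies in three of the sets $W_i$.* By (7), such a vertex lies in all six $W_{ij}$, and hence in all four $W_i$. By Lemma 8.2(2), each of its neighbours misses at most one $W_i$. So the set of these vertices is closed under adjacency. It contains no terminal, and so it is empty because the network is connected and has a half-edge.

*Step 3: the common pieces.* Put
$$Y_{ik}=W_i\cap W_k,\qquad Z_{ij}=W_i\cap W_{kl}.$$
Equation (7) gives
$$Z_{ij}\cap Z_{ik}=Y_{il},\qquad Z_{ij}\cap Z_{kl}=Y_{ik},\qquad Z_{ij}\cap Z_{ji}\subseteq W_i\cap W_j\cap W_k=\emptyset .$$
By Step 2, the six sets $Y_{ik}$ are pairwise disjoint.

By Lemma 8.2(3), $Z_{ij}$ is a down-set of $P_i$ and of $P_{kl}$, and hence an up-set of $P_{ij}$. The orders it inherits from these posets agree up to reversal. Similarly, the orders that $Y_{ik}\subseteq Z_{ij}\cap Z_{il}$ inherits from $P_i,P_k,P_{ij},P_{il}$ agree up to reversal. By (2), the numbers $s(Z_{ij})$ and $s(Y_{ik})$ are therefore unambiguous. Below we also use that two disjoint down-sets, or two disjoint up-sets, have no relations between them, so that $s$ is additive on their union.

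*Step 4: a lower bound for one party.* In $P_i$, the down-sets $Z_{ij}$ and $Z_{ik}$ meet in $Y_{il}$, and their union meets $Z_{il}$ in $Y_{ik}\sqcup Y_{ij}$. Corollary 4.2(1) and two applications of Lemma 8.1(1) give
$$s(P_i)\ge\sum_{j\ne i}\big(s(Z_{ij})-s(Y_{ij})\big).\tag{9}$$

*Step 5: an upper bound for two parties.* The up-set $Z_{ij}\sqcup Z_{ji}$ and the down-set $Z_{kl}\sqcup Z_{lk}$ cover $P_{ij}$. Indeed, a free vertex lies in both $W_{ij}$ and $W_{kl}$. It also lies in one of $W_{ik},W_{jl}$ and in one of $W_{il},W_{jk}$. The last two pairs so chosen share a party $t$, and (7) places the vertex in $W_t$.

The intersection of this up-set and this down-set is $Y_{ik}\sqcup Y_{il}\sqcup Y_{jk}\sqcup Y_{jl}$. There are no relations between these four pieces, since any two lie in disjoint up-sets or in disjoint down-sets. Lemma 8.1(2) gives
$$\begin{aligned}s(P_{ij})\le{}& s(Z_{ij})+s(Z_{ji})+s(Z_{kl})+s(Z_{lk})\\&-s(Y_{ik})-s(Y_{il})-s(Y_{jk})-s(Y_{jl}).\end{aligned}\tag{10}$$

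Sum (9) over the four parties and (10) over the three pairings. On both right-hand sides, each of the twelve $s(Z_{ij})$ has coefficient $1$ and each of the six $s(Y_{ik})$ has coefficient $-2$. This proves (8). ∎

## 9. Conclusion

For every Rényi index $\alpha>2$, degenerate minimal cuts can simulate an Ising antiferromagnet. The series-parallel formula of Fitter, Loulidi and Nechita therefore has no efficient extension to general graphs at these indices, even to a small fixed relative error, unless $\mathrm P=\mathrm{NP}$. At the same indices the corrections satisfy no nontrivial superbalanced inequality. At $\alpha=1$ and $\alpha=2$, monogamy of mutual information survives on every graph.

We have not settled the range $1<\alpha<2$. There, the proof of Theorem C shows that monogamy would follow from the two inequalities of Lemma 8.1. We also leave open whether the von Neumann correction is hard to approximate, and whether it respects the further holographic inequalities that appear for $N\ge5$.

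## Appendix A. Standard tools

**(A.1) Noncommutative Khintchine inequality** [LP86]. For $\alpha\ge1$ there is a constant $K_\alpha$, independent of the dimension, with the following property. Let $M=\sum_i\xi_iB_i$, with fixed matrices $B_i$ and independent standard complex Gaussians $\xi_i$. Put $m=\max\{\operatorname{Tr}(\mathbb E MM^*)^\alpha,\operatorname{Tr}(\mathbb E M^*M)^\alpha\}$. Then
$$m\le\mathbb E\operatorname{Tr}(MM^*)^\alpha\le K_\alpha m.$$

**(A.2) Uniform smoothness** [BCL94]. For Schatten norms with $p\ge2$,
$$\Big(\tfrac12\|y+\Delta\|_p^p+\tfrac12\|y-\Delta\|_p^p\Big)^{2/p}\le\|y\|_p^2+(p-1)\|\Delta\|_p^2 .$$
Suppose that $y$ is deterministic and $\Delta$ has the same law as $-\Delta$. Taking the $L^{p/2}$ norm over the randomness and using Minkowski's inequality gives
$$\|y+\Delta\|_p^2\le\|y\|_p^2+(p-1)\|\Delta\|_p^2$$
for the norms defined by the expected normalised trace.

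**(A.3) Real moments of the Fuss–Catalan law** [PZ11]. For $\alpha>0$,
$$m_\alpha(C_J)=\int t^\alpha\,d\,\mathrm{MP}^{\boxtimes J}=\frac{\Gamma((J+1)\alpha+1)}{\Gamma(\alpha+1)\,\Gamma(J\alpha+2)}\sim\frac{(J\alpha)^{\alpha-1}}{\Gamma(\alpha+1)}\qquad(J\to\infty).$$

**(A.4) Hardness of MAX-CUT** [Hås01]. There are constants $0<\beta_0<\beta_1<1$ such that it is NP-hard to distinguish multigraphs $H=(V,E)$ with $\operatorname{maxcut}(H)\ge\beta_1|E|$ from those with $\operatorname{maxcut}(H)\le\beta_0|E|$.

**(A.5) FKG inequality** [FKG71]. Under the uniform measure on a finite distributive lattice, two decreasing events are nonnegatively correlated. A decreasing event and an increasing event are nonpositively correlated.
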